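# Cost of Unknown Agent Strengths under Censored Feedback: Nearly Tight Bounds for Weighted Threshold Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-activated bandits model tasks that pay only when enough agents join them, and existing guarantees treat the agents as interchangeable. We study $M$ agents with unknown additive strengths, common to $K$ tasks with unknown thresholds and values at most one. The team observes only success or failure. Suppose that $K\ge2$, the horizon $T$ exceeds a fixed polynomial in $M+K$, and $M\ge4K\log_2T$. We prove that the minimax regret has order $T(1+K/\log T)$, up to a factor $O(\log\log T)$ that arises only for $K$ between $\log T/\log\log T$ and $\log^3T$. The main ingredient is an approximation scheme for generalized bin covering that never sees a weight. It obtains value $(1-\varepsilon)\mathrm{OPT}-O(\varepsilon^{-1}\log M)$ from $2^{O(1/\varepsilon)}\mathrm{poly}(M,K)$ yes/no queries, and this exponential dependence is necessary. The regret bounds need no lower bound on success probabilities. Given a common random seed, a decentralized protocol attains them with $\mathrm{poly}(M,K)$ one-bit broadcasts.

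## 1 Introduction

A team that clears debris, carries a load or jams a signal succeeds when the combined capability of its members passes a threshold. Members differ in ways that are hard to measure before deployment, such as battery condition or wear. A failed attempt does not reveal who was too weak, how large the shortfall was, or whether the failure was bad luck.

Ledford and Regli [2026] formalize this feedback as the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB) and ask what it costs to learn feasibility. Their agents are identical, so feasibility is one integer per task, and searching for it leads to $O(\log T)$ regret. Once agents differ, each task has $2^M$ candidate coalitions. Learning which of them succeed can take exponentially many trials, and a trial need not even reveal which of two agents is stronger.

This leaves open how well a team can perform without learning its feasibility structure. The only polynomial-trial guarantee we know of is classical and concerns identical tasks. Adding agents to a task until it succeeds, and then moving on, achieves about half the optimum [Assmann et al., 1984].

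We study the question in the **weighted TAC-MAB**, where strengths are fixed, additive and common to all tasks. Assume that values are at most one, $K\ge2$, $T$ is at least a fixed polynomial in $M+K$, and $M\ge4K\log_2T$. The last condition makes the horizon too short for exhaustive search. For an absolute constant $C$, Corollary 13 gives the following rates.

| Number of tasks | Minimax regret |
|---|---|
| $K\le\ln T/(C\ln\ln T)$ | $(1+o(1))\,T$ |
| $K\ge\ln^3T$ | $\Theta(KT/\ln T)$ |
| in between | $T(1+K/\ln T)$, up to a factor $O(\ln\ln T)$ |

With few tasks, the worst-case cost is one task per round. With many, it is a $\Theta(1/\log T)$ fraction of the tasks. The second upper bound is attained in polynomial time, while the other two use an exact planner. The lower bounds hold even when all nonzero strengths agree to within a factor $1+O(1/\log T)$.

Our algorithm, **C-AUDIT**, maintains a hypothesis about strengths and thresholds. Checking that the resulting plan works is easy. The difficulty is to check that no much better plan exists. We construct *audits*, distributions over coalitions that refute any hypothesis whose optimum is too low. An event-triggered version, **D-AUDIT**, uses a common seed and communicates only when a hypothesis is refuted.

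## 2 Problem Formulation

### 2.1 Agents and Task Types

There are $M\ge2$ agents and $K$ tasks. Agent $i$ has an unknown strength $w_i\ge0$. Task $k$ has an unknown threshold $\tau_k>0$, an unknown success probability $p_k\in[0,1]$, and a known value $v_k\in(0,1]$. All parameters are fixed, and $T$ is known.

For any quantity indexed by agents, we write $w(S)=\sum_{i\in S}w_i$. Coalition $S$ **wins** task $k$ if $w(S)\ge\tau_k$, and **loses** otherwise. Unit strengths recover TAC-MAB. Our upper bounds allow both $K\le M$ and $K>M$.

### 2.2 Joint Actions and Censored Feedback

An allocation is a list of disjoint, possibly empty coalitions, one per task. In round $t$ the team chooses $(S_{1,t},\dots,S_{K,t})$ and receives

$$Y_{k,t}=v_kX_{k,t}\mathbf 1\{w(S_{k,t})\ge\tau_k\},$$

where the $X_{k,t}\sim\mathrm{Bernoulli}(p_k)$ are independent.

### 2.3 Observations and Communication

In the centralized setting, a coordinator sees all outcomes and chooses the allocation. In the decentralized setting, agents have distinct identifiers, and each sees only the outcome of its own task. Any agent may send a reliable broadcast after a round.

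### 2.4 Objective and Regret

The optimal expected reward and the regret are

$$\mu^\star=\max_{(S_k)}\sum_kp_kv_k\mathbf 1\{w(S_k)\ge\tau_k\},\qquad R(T)=T\mu^\star-\mathbb E\sum_{t=1}^T\sum_kY_{k,t}.$$

The minimax regret is the infimum, over centralized algorithms, of the supremum of $R(T)$ over instances with the given $M$ and $K$.

## 3 Centralized Coordination

### 3.1 Structural and Statistical Uncertainty

Success probabilities can be estimated by sending the whole team to each task. The remaining difficulty is captured by a noiseless problem. Values $u_k\in[0,1]$ are given, and a **query** $(k,S)$ reveals whether $S$ wins $k$. The value of an allocation is the sum of $u_k$ over the tasks it wins, and $\mathrm{OPT}$ is the largest value. This is generalized bin covering with hidden item and bin sizes.

A **hypothesis** is a vector $(\hat w,\hat\tau)$ with positive coordinates. It *predicts* that $S$ wins $k$ when $\hat w(S)\ge\hat\tau_k$, and its predicted optimum is $\widehat{\mathrm{OPT}}$. A **counterexample** is a query whose answer differs from the prediction. An **audit** draws a random query from a distribution determined by the hypothesis.

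We may assume that true strengths are positive and that no coalition meets a threshold with equality. Indeed, let $\gamma>0$ be the least shortfall $\tau_k-w(S)$ of a losing pair. Adding $\gamma/(3M)$ to each strength and subtracting $\gamma/3$ from each threshold changes no answer.

### 3.2 A Constructive Centralized Strategy

Let $\nu=M+K$, and let $U$ be a sufficiently large constant multiple of $\nu^3\ln\nu$. A *cut* below is a central cut of the ellipsoid method.

**Algorithm 1: C-AUDIT**

*Input:* values $u$, a planner, an audit with detection probability $\delta$, and an error level $\eta$.

1. Start from the ball of radius $2\nu^{\nu+1}$ about the origin of $\mathbb R^\nu$.
2. Repeat at most $U$ times:
   - Let $(\hat w,\hat\tau)$ be the center. If a coordinate is not positive, cut along it and begin the next repetition.
   - **Plan.** Compute an allocation for the hypothesis. Query each of its coalitions that is predicted to win.
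   - **Audit.** Query $\lceil\delta^{-1}\ln(U/\eta)\rceil$ independent draws from the audit.
   - **Update.** At the first counterexample $(k,S)$, cut along $w(S)-\tau_k$, keep the side indicated by the answer, and begin the next repetition. If there is no counterexample, return the plan.

In the bandit problem, the team first estimates the values, then simulates each query by repeated attempts, and finally commits to the returned plan.

**Theorem 1 (Regret).** *There is an absolute constant $C$ such that the following hold whenever $T\ge(M+K)^C$.*

*(a) C-AUDIT can be run in time polynomial in $T$ with*

$$R(T)\le CT\Big(\frac{\mu^\star}{\ln T}+\ln M\ln T\Big).$$

*(b) If $K\le\ln^3T$, C-AUDIT with an exact planner achieves*

$$R(T)\le T\Big\lceil\frac{CK\ln\ln T}{\ln T}\Big\rceil+CT^{9/10}.$$

**Theorem 2 (Query Complexity).** *Let $r\ge9$ be an integer and $\eta\in(0,1/2)$. C-AUDIT can achieve either of the following guarantees with probability at least $1-\eta$.*

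*(a) Value at least $(1-9/r)\mathrm{OPT}-3(1+r\log_2M)$, using $e^{9r}\mathrm{poly}(M,K)\ln(1/\eta)$ queries. The running time is polynomial in this bound and the input length.*

*(b) Value at least $\mathrm{OPT}-\lceil K/r\rceil$, using $(Kr)^{O(r+\ln K)}\mathrm{poly}(M)\ln(1/\eta)$ queries and an exact planner.*

Both theorems rest on two audits, constructed in Sections 3.4 and 3.5.

**Proposition 3 (Sampling Audit).** *There is an efficiently samplable audit that returns a counterexample with probability at least $e^{-9r}/(6KM^6)$ whenever*

$$\widehat{\mathrm{OPT}}<(1-7/r)\mathrm{OPT}-2(1+r\log_2M).$$

*Moreover, a plan of predicted value at least $(1-2/r)\widehat{\mathrm{OPT}}-(1+r\log_2M)$ can be computed in time polynomial in $r$ and the input length.*

**Proposition 4 (Interval Audit).** *Each hypothesis determines a set of $(Kr)^{O(r+\ln K)}M^2$ queries that contains a counterexample whenever $\widehat{\mathrm{OPT}}<\mathrm{OPT}-\lceil K/r\rceil$.*

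*Proof of Theorem 2.* We bound the number of cuts as Maass and Turán [1994] do for a single threshold function. After scaling, the true parameters satisfy $w_i\ge1$, $w(S)-\tau_k\ge1$ for winning pairs, and $\tau_k-w(S)\ge1$ for losing pairs. These inequalities define a nonempty polyhedron in the positive orthant. It has a vertex, whose coordinates are at most $\nu!$ by Cramer's rule.

Every point within distance $1/(2\nu)$ of this vertex is positive and predicts all answers correctly. This small ball lies in the initial ball and survives every cut. Each cut multiplies the ellipsoid's volume by $e^{-\Omega(1/\nu)}$, also in the polynomial-precision implementation [Grötschel et al., 1988]. Hence the algorithm returns within $U$ repetitions.

For (a), use the audit and planner of Proposition 3. For (b), draw uniformly from the set in Proposition 4. A hypothesis satisfying the relevant strict inequality survives its audit with probability at most $\eta/U$. Thus, with probability at least $1-\eta$, the final hypothesis satisfies the reverse inequality. The predicted wins of the final plan have been verified, so its true value is at least its predicted value. Combining this with the planner's guarantee proves both parts. ∎

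*Proof of Theorem 1.* Taking $C$ large makes $T$ larger than any given absolute constant and ensures $K\le T^{1/40}$. Put $\zeta=T^{-1/8}$.

*(i) Value estimation.* Send the whole team to each task for $\lceil\sqrt T\rceil$ rounds. By Hoeffding's inequality, the success frequencies $\hat p_k$ are all within $\zeta$ of $p_k\mathbf 1\{w([M])\ge\tau_k\}$, except with probability $2Ke^{-2T^{1/4}}$. Retain the tasks with $\hat p_k\ge2\zeta$ and set $u_k=v_k\hat p_k$.

A retained task has $p_k\ge\zeta$. A discarded task is unwinnable or has $p_k\le3\zeta$. Therefore $\mathrm{OPT}\ge\mu^\star-3K\zeta$, and the expected reward of any allocation is at least its $u$-value minus $K\zeta$.

*(ii) Structural search.* Simulate a query by $\lceil T^{1/4}\rceil$ attempts, answering yes if any succeeds. Each answer is wrong with probability at most $e^{-T^{1/8}}$. Set $\eta=1/T$. In (a), take $r=\lfloor(\ln T)/36\rfloor$. In (b), take $r=\lfloor c\ln T/\ln\ln T\rfloor$ for a small absolute $c>0$. Either way, Theorem 2 uses at most $\sqrt T$ queries. The cap on repetitions enforces this even if some answers are wrong.

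*(iii) Commitment.* Exploration lasts $O(T^{3/4})$ rounds, each costing at most $K$. The failure events have total probability $O(1/T)$. Value estimation costs at most $4K\zeta$ in each later round. These contributions total $O(T^{9/10})$, and the remaining loss per round is given by Theorem 2. ∎

### 3.3 Three Facts about Coalitions

The first fact bounds the chance that a random coalition is at least as strong as a given one. The sampler does not need to know the ranking.

**Lemma 5 (Domination).** *Rank $n$ objects from $1$ to $n$, and fix ranks $\rho_1<\dots<\rho_s$. With probability at least $\prod_l(\rho_l/n)$, a uniform $s$-subset can be listed so that its $l$-th member has rank at most $\rho_l$.*

*Proof.* We adapt Floyd's sampling rule [Bentley and Floyd, 1987]. Given $(y_1,\dots,y_s)\in\prod_l[\rho_l]$, start with $A_0=\emptyset$. Form $A_l$ by adding $y_l$ to $A_{l-1}$ if it is new, and adding $\rho_l$ otherwise. Since $\rho_l\notin A_{l-1}$, the set $A_s$ has size $s$ and the required property.

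Given $A_l$, there are at most $l$ possibilities for $y_l$, because $y_l\in A_l$. Each determines $A_{l-1}$: remove $\rho_l$ if it is present, and $y_l$ otherwise. So there are at least $\prod_l\rho_l/s!$ suitable sets, out of at most $n^s/s!$. ∎

The second fact turns a distant winning coalition into a nearby one.

**Lemma 6 (Exchange).** *Suppose $B$ and $B'$ win task $k$, and let $d\ge1$. Let $E_1,\dots,E_d$ partition $B'\setminus B$, with empty parts allowed. Let $D_1,\dots,D_d$ be disjoint subsets of $B\setminus B'$. Then some $(B\setminus D_l)\cup E_l$ wins $k$.*

*Proof.* The average strength of these sets is at least $(1-1/d)w(B)+w(B')/d\ge\tau_k$. ∎

The third fact uses the assumption that strengths are common to all tasks. A *run* in a list is a set of consecutive entries.

**Lemma 7 (Runs).** *Let $F_1,\dots,F_m$ be disjoint nonempty subsets of a list $\Pi$ of agents. There are runs $X_1,\dots,X_m$ such that:*

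1. *$w(X_k)\ge w(F_k)$ for every $k$;*
2. *the runs become pairwise disjoint when the first agent of each is removed;*
3. *$X_k$ lies in every suffix of $\Pi$ that contains $F_k\cup\dots\cup F_m$.*

*Proof.* Represent the agents, in order, by consecutive half-open segments of lengths $w_i$ filling $[0,w(\Pi))$. Lay down a second sequence of consecutive half-open segments, of lengths $w(F_1),\dots,w(F_m)$, ending at $w(\Pi)$. Let $X_k$ consist of the agents whose segments meet the $k$-th of these.

Property 1 is immediate. Every agent of $X_k$ except the first has its left endpoint in the $k$-th segment, which gives property 2. A suffix containing $F_k,\dots,F_m$ is long enough to cover segments $k,\dots,m$, which gives property 3. ∎

### 3.4 The Sampling Audit

From now on, number the agents so that $\hat w_1\ge\dots\ge\hat w_M$. Divide them into consecutive blocks $J_1,\dots,J_L$. A block starting at agent $a$ has $\lceil a/r\rceil$ members, except that the last block may be shorter. Write $a_j$ and $n_j$ for the first and last agents of $J_j$, and put $n_0=0$. Since $a_{j+1}\ge(1+1/r)a_j$,

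$$n_j\le(1+1/r)a_j,\qquad L\le1+r\log_2M,\qquad\sum_{j\le h}\frac{a_j}{a_h}\le r+1.\tag{1}$$

**The audit.** Make the following choices.

1. Choose a task $k$ and a cutoff $h\in\{0,\dots,L\}$ uniformly.
2. Independently for each $j\le h$, draw $s_j\ge0$ with probability $(1-\theta_j)\theta_j^{s_j}$, where $\theta_j=a_j/(2a_h)$. Take a uniform subset of $J_j$ of size $\min(s_j,|J_j|)$. Let $H$ be the union of these subsets.
3. Choose an agent $g$ uniformly, and let $J$ be its block with $g$ removed. Choose $t\in\{0,\dots,|J|\}$ uniformly, and let $B$ be the first $t$ agents of $J$.
4. Choose $s\in\{0,\dots,M-1\}$ uniformly. Draw independent uniform sets $D\subseteq B$ of size $s+1$ and $E\subseteq J\setminus B$ of size $s$. If this is impossible, let both be empty.
5. Query task $k$ with one of the following, chosen uniformly:

$$H,\qquad H\cup\{g\}\cup B,\qquad H\cup\{g\}\cup(B\setminus D)\cup E.$$

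We will convert a true optimum into requests for agents from each block. Either these requests yield a good predicted allocation, or the audit is likely to find a counterexample.

A **demand** is a vector $x\in\mathbb Z_{\ge0}^L$. It **covers** task $k$ if $\sum_jx(j)\hat w_{a_j}\ge\hat\tau_k$. The next lemma is a grouping argument in the style of Karmarkar and Karp [1982].

**Lemma 8 (Rounding).** *Suppose each task $k$ has finitely many covering demands $x$, with weights $y_{k,x}\ge0$ summing to at most one, and*

$$\sum_{k,x}y_{k,x}\sum_{j'\le j}x(j')\le a_j\qquad(j=1,\dots,L).$$

*Then an allocation of predicted value at least $\sum_{k,x}u_ky_{k,x}-L$ exists and can be found in polynomial time.*

*Proof.* Give each task an additional option with zero demand and zero value, so that its weights sum to exactly one. Maximize value subject to these $K$ equalities and the $L$ inequalities. An optimal basic solution has at most $K+L$ positive weights, so at most $L$ tasks use more than one option. Discard those tasks.

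Fill the remaining requests in increasing block order with agents $1,2,\dots$. A request from block $j$ receives an agent numbered at most $a_j$, whose predicted strength is at least $\hat w_{a_j}$. ∎

**Heads and tails.** Fix an ordering of the agents by decreasing *true* strength. For $i\in J_j$, let $\rho_i$ be its rank within $J_j$ in this ordering, and define

$$\lambda_i=1+\ln(|J_j|/\rho_i).$$

The inequality $\sum_{l=1}^n\ln(n/l)\le n$ gives $\lambda(J_j)\le2|J_j|$. For a coalition $S$, put $\Gamma_0(S)=0$ and

$$\Gamma_h(S)=\sum_{j\le h}\ \sum_{i\in S\cap J_j}\big(\lambda_i+\ln(a_h/a_j)\big).$$

This measures how hard it is to match, by sampling, the part of $S$ in the first $h$ blocks. Since $a_j\ge i/2$ for $i\in J_j$,

$$\Gamma_h([M])\le2n_h+\sum_{i\le n_h}\ln(2n_h/i)\le4n_h.$$

Fix a true optimal allocation $(S_k)$, and consider only the tasks it wins. Let $h_k$ be the largest $h$ with $\Gamma_h(S_k)\le r$. Call $H_k=S_k\cap[n_{h_k}]$ the *head* and $F_k=S_k\setminus H_k$ the *tail*. If $h_k<j$, then $\Gamma_j(S_k)>r$. The coalitions are disjoint, so

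$$|\{k:h_k<j\}|\le4n_j/r.\tag{2}$$

**Moving each tail into one block.** List all tail agents in increasing order. Apply Lemma 7 to the nonempty tails, sorted by nondecreasing $h_k$. Write the resulting run as $\{g_k\}\cup G_k$, where $g_k$ is its first agent and $G_k$ is the rest.

By property 3, this run lies in blocks after $h_k$. The coalition $H_k\cup\{g_k\}\cup G_k$ wins $k$, and all heads and all sets $G_k$ are pairwise disjoint.

If a run meets two blocks, then $G_k$ contains the first listed agent of some block. This happens for at most $L$ tasks, which we discard. Each remaining task with a nonempty tail has its run in a single block $j_k>h_k$.

For each remaining task, set $x_k(j)=|H_k\cap J_j|$ for $j\le h_k$. If its tail is nonempty, also set

$$x_k(j_k)=1+|G_k|+\lfloor\lambda(G_k)/r\rfloor.$$

All other entries are zero. By disjointness, (2), and $\lambda([n_j])\le2n_j$,

$$\sum_k\sum_{j'\le j}x_k(j')\le n_j+\frac{4n_j}r+\frac{2n_j}r\le\Big(1+\frac6r\Big)\Big(1+\frac1r\Big)a_j.\tag{3}$$

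**Lemma 9 (Detection).** *If some remaining task $k$ is not covered by $x_k$, the audit returns a counterexample with probability at least $e^{-9r}/(6KM^6)$.*

*Proof.* Every coalition with at most $x_k(j)$ members in each block $j$ is predicted to lose $k$.

*(i) Matching the head.* The audit picks this task and $h=h_k$ with probability at least $1/(2KM)$. Given these choices, consider the event that $H$ has the same block counts as $H_k$ and $w(H)\ge w(H_k)$. By Lemma 5, its probability is at least

$$\prod_{j\le h}\Big[(1-\theta_j)\prod_{i\in H_k\cap J_j}\frac{\theta_j\rho_i}{|J_j|}\Big]\ge e^{-(r+1)}e^{-\Gamma_h(S_k)}\ge e^{-3r}.$$

Here we used (1) and $1-\theta\ge e^{-2\theta}$ for $0\le\theta\le1/2$. Fix such an $H$. If the tail is empty, $H$ is a counterexample, and we are done.

*(ii) Finding the predicted boundary.* Otherwise, condition on $g=g_k$, which has probability $1/M$. Put $A=H\cup\{g\}$ and $G=G_k\subseteq J$. Then $A\cup G$ wins. If $A\cup J$ is predicted to lose, it is a counterexample, and the audit selects it with conditional probability at least $1/(3M)$.

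If not, let $B$ be the shortest prefix of $J$ for which $A\cup B$ is predicted to win, and let $t=|B|$. The audit picks this $t$ with probability at least $1/M$. If $A\cup B$ loses, it is again a counterexample. Assume therefore that it wins.

Since $A\cup B$ is predicted to win, $1+t>x_k(j_k)$. Thus $d=t-|G|$ satisfies

$$d\ge1,\qquad\lambda(G)\le rd,\qquad t\le(r+1)d,\tag{4}$$

where the last inequality uses $|G|\le\lambda(G)$. Moreover, $A$ together with *any* $t-1$ agents of $J$ is predicted to lose, because $J$ is sorted by predicted strength. We show that the audit is likely to find such a coalition that wins.

*(iii) Sampling an exchange.* For $i\in G\setminus B$, let $\rho_i'$ be its true rank in $J\setminus B$, strongest first, and put $\alpha_i=\ln(|J\setminus B|/\rho_i')$. For $i\in B\setminus G$, let $\rho_i''$ be its true rank in $B$, weakest first, and put $\beta_i=\ln(t/\rho_i'')$. These numbers lie in $[0,\ln M]$, and $\beta(B\setminus G)\le t$.

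Let $f=|G\setminus B|$. The $l$-th strongest member $i$ of $G\setminus B$ has $\rho_i'\ge l$ and $\rho_i\le\rho_i'+t+1$. Consequently,

$$\prod_{i\in G\setminus B}\frac{\rho_i}{\rho_i'}\le\prod_{l=1}^f\frac{l+t+1}{l}\le2^{f+t+1}.$$

Since $\alpha_i\le\lambda_i-1+\ln(\rho_i/\rho_i')$, we obtain $\alpha(G\setminus B)\le\lambda(G)+t+1$. By (4),

$$\alpha(G\setminus B)+\beta(B\setminus G)\le6rd.$$

Deal $G\setminus B$ cyclically into piles $E_1,\dots,E_d$, in decreasing order of $\alpha$. Deal $B\setminus G$ likewise into $D_1,\dots,D_d$, in decreasing order of $\beta$. The second set has exactly $d$ more members, so $|D_l|=|E_l|+1$. Each entry of a pile after its first is at most the average of the $d$ entries dealt just before it. Hence, for every $l$,

$$\alpha(E_l)+\beta(D_l)\le6r+2\ln M.$$

By Lemma 6, some $A\cup(B\setminus D_l)\cup E_l$ wins. The audit picks $s=|E_l|$ with probability $1/M$. Two applications of Lemma 5 then give $w(E)\ge w(E_l)$ and $w(D)\le w(D_l)$ with probability at least $e^{-6r}M^{-2}$. On this event, $A\cup(B\setminus D)\cup E$ wins with only $t-1$ agents of $J$, so it is a counterexample.

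In every case, the overall probability is at least

$$\frac1{2KM}\cdot e^{-3r}\cdot\frac1{M^3}\cdot\frac{e^{-6r}}{M^2}\cdot\frac13=\frac{e^{-9r}}{6KM^6}.\qquad∎$$

*Proof of Proposition 3.* Suppose every remaining task is covered by its demand. Give each demand weight $1-7/r$. By (3), these weights satisfy the conditions of Lemma 8, so

$$\widehat{\mathrm{OPT}}\ge(1-7/r)(\mathrm{OPT}-L)-L\ge(1-7/r)\mathrm{OPT}-2L.$$

The first claim now follows from Lemma 9 and (1).

For the planner, consider the configuration linear program. It has a variable of value $u_k$ for each predicted winning pair $(k,S)$, and it uses each task and each agent at most once. Its optimum is at least $\widehat{\mathrm{OPT}}$.

We use two standard results. First, finding a cheapest set of predicted strength at least $\hat\tau_k$, under nonnegative prices, has a fully polynomial approximation scheme [Kellerer et al., 2004]. This is the separation problem of the dual. Second, approximate dual separation for such a packing program yields, in polynomial time, a primal solution with polynomial support and arbitrarily close to the same approximation factor [Karmarkar and Karp, 1982; Jain et al., 2003]. We thus obtain a fractional solution of value at least $(1-1/r)\widehat{\mathrm{OPT}}$.

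Replace each coalition by its vector of block counts, which is a covering demand. The total demand in the first $j$ blocks is at most $n_j\le(1+1/r)a_j$. Divide all weights by $1+1/r$ and apply Lemma 8. ∎

### 3.5 The Interval Audit

The additive term in Proposition 3 is too large when there are few tasks. The second audit removes it.

Put $q=14r$, $n=\min(M,2Kq)$ and $\Lambda=\lceil\log_2n\rceil$. A **test** is a coalition $A\cup X$, where $A\subseteq[n]$ is a union of at most $4q+\Lambda+5$ intervals and $X$ is a possibly empty interval of $\{n+1,\dots,M\}$. We pair every test with every task. The number of queries is at most

$$K(M+1)^2(n+1)^{2(4q+\Lambda+5)}=(Kr)^{O(r+\ln K)}M^2.$$

For $S\subseteq[n]$, define $\kappa(S)=0$ if $|S|<q$. Otherwise, let $b$ be the predicted strength of the $q$-th member of $S$, let $F$ be the set of later members, and put

$$\kappa(S)=\max\{b,\hat w(F)/q\}.$$

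In the latter case, $S$ splits into $q$ *parcels*, each of predicted strength at least $\kappa(S)$. To see this, deal its members cyclically. The weakest parcel receives positions $q,2q,\dots$. Its first member has predicted strength $b$, and each member has at least $1/q$ of the total predicted strength of the next $q$ positions.

**Lemma 10 (Shortfall).** *Suppose no test gives a counterexample. Let $S\subseteq[n]$, and let $X$ be a possibly empty interval of $\{n+1,\dots,M\}$. If $S\cup X$ wins $k$, then*

$$\hat w(S\cup X)+13\kappa(S)\ge\hat\tau_k.$$

*Proof.* If $|S|<q$, then $S\cup X$ is a test, and the claim follows. Otherwise, define $b$ and $F$ as above and let $H=S\setminus F$.

*(i) Replacing subsets by prefixes.* Consider the agents of $[n]$ after the last member of $H$. For $j=1,\dots,\Lambda$, put $z_j=2^{1-j}b$, and let $I_j$ be those with predicted strength in $(z_j/2,z_j]$. The rest form an interval $Z$ with $\hat w(Z)\le b$. Write

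$$A_0=X\cup H\cup Z,\qquad F_j=F\cap I_j,\qquad t_j=(1+4/q)\hat w(F_j)+2z_j.$$

Let $P_j$ be the shortest prefix of $I_j$ with $w(P_j)\ge w(F_j)$. The test $A_0\cup\bigcup_jP_j$ wins, so it is predicted to win.

If some prefix of $P_j$ has predicted strength at least $t_j$ and omits at least two members of $P_j$, let $Q_j$ be the shortest such prefix. Otherwise, let $Q_j=P_j$. In both cases $\hat w(Q_j)\le t_j+2z_j$. Since $\sum_jz_j\le2b$,

$$\hat w\Big(A_0\cup\bigcup_jQ_j\Big)\le\hat w(S\cup X)+9b+\frac{4\hat w(F)}q\le\hat w(S\cup X)+13\kappa(S).$$

It suffices to show that $A_0\cup\bigcup_jQ_j$ is predicted to win. Suppose it is not.

*(ii) Finding the predicted boundary.* Add the agents of $P_j\setminus Q_j$ one at a time, for $j=\Lambda,\Lambda-1,\dots,1$, in increasing order within each class. Let $A$ be the last set in this chain that is predicted to lose, and let $i\in I_j$ be the next agent. Define $B$ according to three cases.

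1. If $i$ is not the last member of $P_j$, let $B=A\cup\{i\}$.
2. If $i$ is the last member of $P_j$ and the chain continues with $i'\in I_{j'}$, let $B=A\cup\{i'\}$ and replace $j$ by $j'$. Here $\hat w_{i'}>\hat w_i$. Also, $i'$ is not last in $P_{j'}$, because $|P_{j'}\setminus Q_{j'}|\ge2$.
3. If $i$ ends the chain, let $B=A\cup\{i\}$.

In each case, $B$ is a test with $\hat\tau_k\le\hat w(B)<\hat\tau_k+z_j$, so it wins. The set $B_j=B\cap I_j$ contains $Q_j$, and $Q_j\ne P_j$, so $\hat w(B_j)\ge t_j$.

The coalition $B'=(B\setminus B_j)\cup F_j$ also wins. In cases 1 and 2, $B_j$ is a proper prefix of $P_j$, so $w(B_j)<w(F_j)$. In case 3, every other class $j'$ contributes all of $P_{j'}$, so $w(B')\ge w(S\cup X)$.

*(iii) Exchanging.* Split $F_j\setminus B_j$ into $d=1+\lfloor|F_j\setminus B_j|/q\rfloor$ sets $E_l$ of size at most $q$. Since $|F_j|\le2\hat w(F_j)/z_j$,

$$\hat w(B_j\setminus F_j)-\hat w(F_j\setminus B_j)\ge4\hat w(F_j)/q+2z_j\ge2dz_j.$$

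We can therefore greedily choose disjoint sets $D_l\subseteq B_j\setminus F_j$ with

$$\hat w(E_l)+z_j\le\hat w(D_l)<\hat w(E_l)+2z_j.$$

Each has fewer than $2q+4$ members. The set $B\cap[n]$ is a union of at most $q+\Lambda+1$ intervals, so every $(B\setminus D_l)\cup E_l$ is a test. All these tests are predicted to lose. By Lemma 6 one of them wins, a contradiction. ∎

*Proof of Proposition 4.* Suppose no test gives a counterexample. Fix a true optimum $(S_k)$ and consider the tasks it wins. We may assume there are more than $\lceil K/r\rceil$ of them. Put $A_k=S_k\cap[n]$ and $b_0=\hat w_{n+1}$, with $b_0=0$ if $n=M$.

Apply Lemma 7 to the nonempty sets $S_k\setminus[n]$ in the list $n+1,\dots,M$. This gives intervals $X_k$, taken to be empty for the other tasks, such that $A_k\cup X_k$ wins $k$. Remove the first agent of each nonempty interval. The resulting coalitions are disjoint, and by Lemma 10 their predicted shortfalls are at most $13\kappa(A_k)+b_0$.

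Abandon the $\lceil K/r\rceil$ tasks with the largest $\kappa(A_k)$, and let $\kappa_0$ be the least of their $\kappa$-values. Each remaining shortfall is at most $14\max(\kappa_0,b_0)$. If this is zero, we are done. Otherwise there are two cases.

- If $\kappa_0\ge b_0$, the abandoned sets $A_k$ supply at least $qK/r=14K$ parcels of predicted strength at least $\kappa_0$.
- If $\kappa_0<b_0$, then $n=2Kq$. Every remaining $A_k$ has fewer than $q$ members, since otherwise $\kappa(A_k)\ge b_0$. So at least $Kq\ge14K$ agents of $[n]$ are free, each of predicted strength at least $b_0$.

Giving each remaining task fourteen parcels or agents removes every shortfall. Hence $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-\lceil K/r\rceil$. ∎

## 4 Decentralized Coordination

We use the virtual-coordinator architecture of Ledford and Regli [2026]. In **D-AUDIT**, every agent runs a copy of C-AUDIT with the same random seed and tie-breaking rules. After a simulated query, the coalition member with the smallest identifier broadcasts one bit if the answer contradicts the prediction. Otherwise nobody transmits.

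**Proposition 11 (Communication Complexity).** *Given a common seed, D-AUDIT plays exactly the allocations of C-AUDIT and therefore satisfies Theorem 1. It sends $O((M+K)^3\ln(M+K))$ one-bit broadcasts, regardless of $T$.*

*Proof.* The whole team attends every task during value estimation, so all agents compute the same values. Suppose their states agree before a query. Then they agree on the coalition and the prediction. An empty coalition loses and is predicted to lose. Members of a nonempty coalition observe the answer, and everyone else infers it from the presence or absence of a broadcast. The states therefore continue to agree. Each broadcast ends one of at most $U$ repetitions. ∎

## 5 Structural Hardness

One family of instances supplies all our lower bounds. Its winnable tasks are identical and succeed deterministically.

**Theorem 12 (Lower Bounds).**

*(a) Let $T\ge4$, $2\le m\le\min(K,T)$ and $M\ge4m\log_2T$. Every centralized algorithm has an instance with $\mu^\star=m$ on which*

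$$R(T)\ge(T-1)\max\Big\{1,\frac{m}{12\log_2T}\Big\}.$$

*(b) Fix a polynomial $P$. Suppose a query algorithm achieves value $(1-\varepsilon)\mathrm{OPT}-P(1/\varepsilon,\ln M)$ with probability at least $2/3$ on every instance. As $\varepsilon\to0$, it needs $2^{\Omega(1/\varepsilon)}$ queries in the worst case, even with identical tasks and $M,K\le\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Fix an integer $s\ge1$. Put $h=\lfloor m/2\rfloor$ and $M_0=hs+(m-h)(s+1)$. Give $m$ tasks threshold $s+\frac12$, value one and success probability one. Any further tasks are unwinnable, and any agents beyond the first $M_0$ have strength zero.

Choose a uniform subset $W\subseteq[M_0]$ of size $hs$. Its members have strength $1+1/(2s)$, and the rest of $[M_0]$ have strength one. All $m$ tasks can be won: divide $W$ into groups of $s$ and the others into groups of $s+1$.

Compare this with a reference instance in which all $M_0$ agents have strength one. There, an allocation wins at most

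$$\Big\lfloor\frac{M_0}{s+1}\Big\rfloor=m-\Big\lceil\frac h{s+1}\Big\rceil\tag{5}$$

tasks. The two instances differ on a coalition only if it has exactly $s$ members in $[M_0]$, all belonging to $W$. Since $|W|\le M_0/2$, this has probability at most $2^{-s}$ for a fixed coalition.

Fix the algorithm's randomness and run it on the reference instance. Suppose it names at most $N$ coalitions for these $m$ tasks. With probability at least $1-N2^{-s}$ over $W$, none of them distinguishes the instances. The two runs then coincide, and (5) bounds the true value of every allocation named.

For (a), take $N=mT$ and $s=\lceil3\log_2T\rceil$. Then $s+1\le4\log_2T$, so $M_0\le M$, and $N2^{-s}\le1/T$. The regret averaged over $W$ is at least $(T-1)\lceil h/(s+1)\rceil$. Since $h\ge m/3$, some $W$ gives the claim.

For (b), take $s=\lfloor1/(4\varepsilon)\rfloor-1$, $K=m$ and $M=M_0$. Choose an even $m$, polynomial in $1/\varepsilon$, with $\varepsilon m>P(1/\varepsilon,\ln M_0)$. The loss in (5) is at least $2\varepsilon m$, which violates the guarantee. An algorithm with $Q$ queries names at most $Q+m$ coalitions, including its output. It therefore needs $(Q+m)2^{-s}\ge2/3$. ∎

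**Corollary 13 (Minimax Regret).** *Let $K\ge2$, $M\ge4K\log_2T$ and $T\ge(M+K)^C$. The minimax regret is $\Omega(T(1+K/\ln T))$. This is tight up to an absolute constant if $K\ge\ln^3T$ or $K\le\ln T/\ln\ln T$, and up to $O(\ln\ln T)$ otherwise. If $K\le\ln T/(C\ln\ln T)$, the minimax regret lies between $T-1$ and $T+CT^{9/10}$.*

*Proof.* Apply Theorem 12(a) with $m=K$. If $K\ge\ln^3T$, use Theorem 1(a), with $\mu^\star\le K$ and $\ln M\ln T\le K/\ln T$. Otherwise use Theorem 1(b). ∎

Theorem 12(a) also allows $K>M$. There it matches Theorem 1(a) in the worst case over instances with $\mu^\star=m$, for every integer $m$ with $\ln^3T\le m\le M/(4\log_2T)$.

**Common strengths are needed.** Suppose strengths may depend on the task. Under the conditions of Corollary 13, take $\lfloor K/2\rfloor$ copies of the construction with $m=2$, and give each agent strength zero outside its own copy. Apply the same coupling with $N=KT$. With probability at least $1-1/T$, the team earns at most half the optimum in every round.

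**Limitations.** The upper bounds assume stationary, additive strengths and a horizon that is a large polynomial in $M+K$. We have not optimized the constants. The interval audit uses an exact planner, whose task is NP-hard. The factor $\ln\ln T$ for intermediate $K$ remains open. The lower bounds do not extend to horizons long enough to test every coalition.

## 6 Related Work

**Threshold bandits and censored allocation.** Ledford and Regli [2026] provide the feedback model and the idea of synchronizing on structural events. They bound centralized regret for identical agents and evaluate decentralized regret empirically. Verma et al. [2019] and Montanari et al. [2026] allocate a divisible resource under censoring. In these models the learner knows how much resource it has assigned to a task. Here that amount is itself hidden.

**Team formation and cooperative games.** Johari et al. [2018] and Eichhorn et al. [2022] learn to form pairs from agents with hidden binary types. Balcan et al. [2015] study PAC learning of cooperative games, including threshold task games. Accuracy on a fixed distribution of coalitions does not by itself give a good allocation, because the useful coalitions may be rare, as in Theorem 12.

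**Bin covering.** Assmann et al. [1984] analyze the greedy one-half approximation for identical bins. With known weights, Csirik et al. [2001] give an asymptotic approximation scheme, and Jansen and Solis-Oba [2003] give a fully polynomial one. Hellwig and Souza [2012] treat bins with different demands and profits. Theorem 2(a) shows that near-optimality, up to an additive term, survives the loss of numerical weights. Theorem 12(b) shows that polynomial dependence on $1/\varepsilon$ does not.

**Learning from queries.** Learning a threshold function from counterexamples by cutting planes is due to Maass and Turán [1994]. The connection between short certificates and query algorithms is developed by Hegedűs [1995] and Hellerstein et al. [1996]. Lemma 6 is the averaging principle behind trade robustness [Taylor and Zwicker, 1992], and planting a hidden set is a standard method for oracle lower bounds.

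**Our contributions.** To our knowledge, the two audits and the resulting query and regret bounds are new. The audits certify that a hypothesis has nearly the right optimum, although it may still misclassify many coalitions.

## 7 Conclusion

Small unknown differences between agents change the cost of structural learning. In the regime of Corollary 13, the worst-case loss per round is one task when tasks are few and a $\Theta(1/\log T)$ fraction of them when tasks are many. A team with a common seed can attain these rates without identifying the strengths, using a number of broadcasts independent of the horizon.

The main remaining question concerns task-dependent strengths. Section 5 shows that polynomially many trials cannot guarantee more than half the optimum there. We do not know whether any constant fraction is achievable, even with unlimited computation.
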